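# Asymptotically Sharp Dantzig-Wolfe Guarantees for Two-Stage Stochastic Siting with Submodular Fleet Recourse Applied to Power Distribution System Resilience

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how weak the Dantzig-Wolfe (DW) bound can be for monotone two-stage stochastic mixed-integer programs in which $k$ sites are equipped in advance and a fleet is routed through them afterwards. Each vehicle stops at no more than $\ell$ sites, vehicles may share sites, and their joint benefit is monotone submodular. We measure expected savings relative to equipping no site. Let $\beta_\ell=\mathbb E[1-e^{-1/(1+K)}]$, where $K$ is Poisson with mean $\ell$, so that $\beta_1\approx0.446$. We prove (i) that sampling $k$ sites from the DW solution retains, in expectation, at least a fraction $\beta_\ell/(1+1/\sqrt{2\pi k})$ of the DW savings, for any number of sites, vehicles, and scenarios, (ii) that the worst-case ratio of optimal savings to DW savings tends to exactly $\beta_\ell$ as $k\to\infty$, with or without relaxed non-anticipativity constraints, and (iii) that, unless NP = RP, no polynomial-time algorithm guarantees a larger constant, even with an oracle for the pricing problems. We apply these results to placing adapters for mobile power sources. With fixed repair schedules and non-binding voltage limits, guarantee (i) holds if each source connects at no more than $\ell$ nodes, or if at most $\ell$ lines fail and line limits do not bind. If the repair order is re-optimized, then the DW gap is unbounded with only three failed lines.

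**Key words:** stochastic programming, Dantzig-Wolfe decomposition, duality gap, submodularity, hardness of approximation, mobile power sources.

## 1 Introduction

Infrastructure for emergency response has to be installed before it is known where it will be needed. In electricity distribution, for example, mobile power sources (MPSs) can supply disconnected consumers after a storm (Lei et al., 2019; Anokhin et al., 2021), but they need connection points that were prepared beforehand. Such decisions lead to two-stage stochastic mixed-integer programs (SMIPs) with a siting problem in the first stage and a routing problem in every scenario.

These SMIPs are commonly solved by Dantzig-Wolfe (DW) decomposition or its Lagrangian dual (Carøe and Schultz, 1999). They are monotone, since an additional site never increases second-stage costs. Building on Singh et al. (2009), Elderhorst et al. (2026) use monotonicity to relax the non-anticipativity constraints (NACs), and they solve a distribution system resilience (DSR) problem with 13 candidate sites by branch-and-bound. They propose larger networks as a next step. On such networks the search may not finish, so one needs to know whether the root bound is close to the optimum and whether the root solution yields a good siting.

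We answer both questions for SMIPs with *fleet recourse*. In these models, each vehicle chooses an itinerary through at most $\ell$ equipped sites, and the services of all vehicles have a monotone submodular benefit. For large budgets, the worst-case fraction of the DW savings that can actually be realized is

$$\beta_\ell=\mathbb E\Big[1-e^{-1/(1+K)}\Big],\qquad K\sim\mathrm{Poisson}(\ell).\tag{1}$$

In particular, $\beta_1\approx0.446$, $\beta_2\approx0.333$, and $\beta_3\approx0.260$.

The worst-case bounds of Dey et al. (2018) for scenario-wise convexification of packing SMIPs deteriorate with the number of scenarios, while those of Dey et al. (2026) concern random data. If the savings are submodular in the set of *sites*, then the classical factor $1-1/e$ applies (Cornuéjols et al., 1977; Calinescu et al., 2007; Agrawal et al., 2012). However, routing destroys this submodularity, even for $\ell=1$.

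The closest earlier model is two-stage submodular maximization (Balkanski et al., 2016). For matroid constraints, Stan et al. (2017) obtain the factor $(1-e^{-2})/2\approx0.432$, which Nikolaou et al. (2025) report as the best available. Contention resolution (Chekuri et al., 2014) gives $(1-1/e)^2\approx0.400$. These methods need only function evaluations, whereas we use the DW pricing problems. On the other hand, they treat a site as a single second-stage element, so they do not model a site that hosts several vehicles.

Shared sites are the main difficulty. Equipping one site draws many vehicles away from other sites at once, so their availability is correlated. Our key idea is a decoupling inequality, which shows that the worst case occurs when all vehicles face the same random number $K$ of competing requests. This is why the expectation in (1) is outside the exponential.

Our contributions are the following.

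- For fleet recourse with at most $\ell$ stops and a budget of $k$ sites, sampling from the DW solution retains at least a fraction $\beta_\ell/(1+1/\sqrt{2\pi k})$ of its savings in expectation. The constant $\beta_\ell$ is exact as $k\to\infty$. Unless NP = RP, it is also the approximation threshold for polynomial-time algorithms with a pricing oracle.
- For the DSR problem with fixed repair schedules and non-binding voltage limits, we give three conditions under which the guarantee is independent of the network size. If the repair order may respond to the siting, then the DW gap is unbounded, and the Exponential Time Hypothesis rules out deterministic constant-factor approximations.

Section 2 introduces fleet recourse and states the general results. Section 3 treats the DSR problem, and Section 4 concludes. All proofs are in the appendix.

## 2 DW Guarantees for Two-Stage SMIPs with Fleet Recourse

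Let $N$ be a finite set of sites, $k\ge1$ an integer budget, and $S$ a finite set of scenarios with probabilities $p_s$. We consider

$$\min_{x\in\mathcal X}\sum_{s\in S}p_sv_s(x),\qquad \mathcal X=\Big\{x\in\{0,1\}^N:\sum_{i\in N}x_i\le k\Big\},\tag{2}$$

where each second-stage value function $v_s$ is finite and non-increasing on $\{0,1\}^N$. We identify binary vectors with subsets of $N$, and write $[d]=\{1,\dots,d\}$. The *savings* are

$$u_s(X)=v_s(\emptyset)-v_s(X),\qquad u(X)=\sum_{s\in S}p_su_s(X),\qquad u^\star=\max_{X\in\mathcal X}u(X).$$

We state guarantees for savings because deciding whether the cost in (2) can be zero already includes the hitting set problem.

In terms of savings, the DW master problem (MP) is

$$\begin{aligned}u_{\rm DW}=\max_{\hat x\in\operatorname{conv}(\mathcal X),\ \lambda\ge0}\quad&\sum_{s\in S}p_s\sum_{x\in\mathcal Z}\lambda_s^xu_s(x)\\ \text{s.t.}\quad&\sum_{x\in\mathcal Z}\lambda_s^xx\bowtie_s\hat x,\qquad\sum_{x\in\mathcal Z}\lambda_s^x=1,\qquad s\in S.\end{aligned}\tag{3}$$

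Here $\mathcal Z=\mathcal X$ if the subproblems contain the budget, and $\mathcal Z=\{0,1\}^N$ otherwise. As in Elderhorst et al. (2026), each component of $\bowtie_s$ is "$=$" or "$\le$", and the NAC of site $i$ may be dropped if $v_s$ does not depend on $x_i$. Our results hold for all these variants, each of which satisfies $u_{\rm DW}\ge u^\star$. The *pricing problem* is to maximize $u_s(x)-\pi^\top x$ over $\mathcal Z$ for a given vector $\pi$.

### 2.1 Fleet Recourse

For a set function $f$, we write $f(C\mid B)=f(B\cup C)-f(B)$. The function is *monotone submodular* if $f(C\mid B)$ is non-negative and non-increasing in $B$ for every $C$.

**Definition 1.** *A fleet model consists of*

1. *a finite set $E$ of services, each belonging to one vehicle $m\in M$ and one site $i\in N$,*
2. *for each vehicle, a non-empty family of sets of its services, called itineraries, that is closed under taking subsets, and*
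3. *a monotone submodular benefit $f:2^E\to\mathbb R_+$ with $f(\emptyset)=0$.*

*A plan is a union of one itinerary per vehicle. Scenario $s$ has fleet recourse if, for some fleet model,*

$$u_s(X)=\max\{f(A):A\text{ is a plan that uses only sites in }X\},\qquad X\subseteq N.$$

*It has at most $\ell$ stops if every itinerary uses at most $\ell$ sites.*

The entire fleet model may depend on the scenario. Itineraries can encode depots, travel times, road damage, and time windows. Submodularity expresses that services may be substitutes. Sites may nevertheless be complements.

**Example 1.** Two customers have unit value. Vehicle 1 can serve either the first customer from site $a$ or the second from site $b$. Vehicle 2 can serve the first customer from site $c$. Then $u_s(\{a\})=u_s(\{a,b\})=u_s(\{a,c\})=1$ and $u_s(\{a,b,c\})=2$. Thus, $u_s$ is not submodular.

### 2.2 Rounding the DW Solution

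For $x\in[0,1]^N$, let $R(x)$ contain each site $i$ independently with probability $1-e^{-x_i}$. The MP lets every scenario choose its own distribution over sitings. The following definition compares all these distributions with the single random set $R(x)$.

**Definition 2.** *The function $u_s$ is $\gamma$-roundable if $\mathbb E\,u_s(R(x))\ge\gamma\,\mathbb E\,u_s(X)$ for every $x\in[0,1]^N$ and every random set $X$ with $\mathbb P(i\in X)\le x_i$ for all $i\in N$.*

Theorem 1 is our central inequality. For $A\subseteq E$, let $A_i$ denote its services at site $i$, and $A_{i,m}$ those of vehicle $m$ at site $i$.

**Theorem 1.** *Let scenario $s$ have fleet recourse, and let $x\in[0,1]^N$ and $\ell>0$. Let $A$ be a random subset of $E$ such that, for all $i\in N$ and $m\in M$,*

1. *$A_{i,m}$ is always an itinerary,*
2. *$\mathbb P(A_i\ne\emptyset)\le x_i$, and*
3. *$\mathbb E\,|\{j\in N:A_{j,m}\ne\emptyset\}|\le\ell$.*

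*Then $\mathbb E\,u_s(R(x))\ge\beta_\ell\,\mathbb E f(A)$. In particular, if scenario $s$ has at most $\ell$ stops, then $u_s$ is $\beta_\ell$-roundable.*

Observe that $A$ need not be a plan, and that only the expected number of stops matters. We use the first of these freedoms in Section 3.

The set $R(\hat x)$ may exceed the budget. Therefore, we make $k$ independent draws instead. Each draw returns site $i$ with probability $\hat x_i/k$, and nothing with the remaining probability. Let $\hat X\in\mathcal X$ be the set of sites drawn.

**Theorem 2.** *Suppose that every scenario has fleet recourse and every $u_s$ is $\gamma$-roundable. If $(\hat x,\lambda)$ is feasible in (3) with objective value $\bar u$, then*

$$\mathbb E\,u(\hat X)\ge\frac{\gamma}{1+\delta_k}\,\bar u,\qquad\text{where }\ \delta_k=\frac{e^{-k}k^k}{k!}\le\frac1{\sqrt{2\pi k}}.$$

*In particular, if every scenario has at most $\ell$ stops, then $u^\star\ge\beta_\ell\,u_{\rm DW}/(1+\delta_k)$.*

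Since optimality in (3) is not required, the theorem also applies to every restricted master solution found during column generation.

### 2.3 Sharpness of the Guarantee

Both sharpness results use the same second-stage model. For a finite set $\Omega$, let $\Omega(\rho)$ contain each element independently with probability $\rho$.

**Proposition 1.** *For every integer $\ell\ge1$ and $\varepsilon>0$, there are an integer $d\ge2$, a site set $\Omega$ partitioned into classes $\Omega_1,\dots,\Omega_d$ of equal size, and a fleet model with at most $\ell$ services per itinerary, whose savings function $g:2^\Omega\to[0,1]$ satisfies*

$$g(\Omega_c)=1\quad\text{for all }c\in[d],\qquad\mathbb E\,g(\Omega(1/d))\le\beta_\ell+\varepsilon.$$

#### 2.3.1 The worst-case gap

**Theorem 3.** *Let $\ell\ge1$ be an integer and $\varepsilon>0$. For every sufficiently large $k$, there is an instance with budget $k$ and fleet recourse with at most $\ell$ stops such that $u^\star\le\beta_\ell+\varepsilon$, while $u_{\rm DW}=1$ for every variant of (3).*

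By Theorems 2 and 3, the worst-case value of $u^\star/u_{\rm DW}$ converges to $\beta_\ell$ as $k\to\infty$. Relaxing NACs may weaken the bound on a given instance, but it leaves this limit unchanged. Moreover, $\beta_\ell\le\mathbb E[1/(1+K)]\le1/\ell$, so no constant guarantee holds for arbitrary itineraries.

#### 2.3.2 The limit for efficient algorithms

We next compare DW rounding with all other algorithms. Data are rational, and a bound on the encoding length of the values $u_s(X)$ counts towards the input size. A *pricing oracle* returns an optimal solution of a pricing problem and its value.

**Theorem 4.** *Fix an integer $\ell\ge1$ and $0<\varepsilon<1-\beta_\ell$, and consider (2) with fleet recourse and at most $\ell$ stops.*

1. *There is a randomized polynomial-time algorithm with a pricing oracle that, for every budget, returns $X\in\mathcal X$ with $\mathbb E\,u(X)\ge(\beta_\ell-\varepsilon)u^\star$.*
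2. *It is NP-hard to distinguish $u^\star=1$ from $u^\star\le\beta_\ell+\varepsilon$, even if the number of services per scenario is bounded by a constant depending only on $\ell$ and $\varepsilon$.*

In the second part, pricing takes polynomial time by enumerating plans, so the oracle is of no help. Hence, unless NP = RP, no polynomial amount of branching, cutting, or other computation guarantees a constant above $\beta_\ell$.

## 3 Case Study: Adapter Placement in Power Distribution Systems

### 3.1 Problem Description

We use the DSR model of Elderhorst et al. (2026, Section 3). A network has a substation, demands at its nodes, and capacities on its branches. Adapters may be installed at $k$ candidate nodes. A scenario specifies damaged branches and travel times, and a repair schedule determines which branches are operational in each period.

Each MPS $m$ starts at a depot and occupies at most one node per period, subject to the travel times. It may inject up to $P_m$ units of real power at its current node if that node has an adapter and was disconnected by the damage. The cost $v_s(x)$ is the minimum total unserved real demand. The model also contains reactive power and voltage constraints.

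**Assumption 1.** *In every scenario,*

1. *the repair schedule is fixed, in the sense that it may depend on $s$ but not on $x$, and*
2. *the voltage constraints can be omitted without changing $v_s$.*

The first condition holds, for instance, if crews follow a priority rule based on the damage. Under the second condition, reactive power can be ignored as well, because the model allows all reactive demand to be shed at no cost.

### 3.2 Guarantees under Fixed Repair Schedules

**Theorem 5.** *Under Assumption 1, every scenario of the DSR problem has fleet recourse. Moreover, $u_s$ is $\gamma$-roundable in each of the following cases.*

1. *Each MPS may connect at no more than $\ell$ different nodes, and $\gamma=\beta_\ell$.*
2. *At most $\ell$ branches are damaged, the branch capacities can be omitted as well, and $\gamma=\beta_\ell$.*
3. *Every trip of an MPS, including the first, costs at most $\Delta$ periods of service, every maximal run of periods with the same operational branches has length at least $\Lambda>\Delta$, and $\gamma=(1-\Delta/\Lambda)\beta_1$.*

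*In cases 2 and 3, the number of relocations is unrestricted.*

For example, with three damaged branches and five adapters, case 2 and Theorem 2 give the factor $0.22$ on networks of any size.

**Remark 1.** The linear relaxation of the compact formulation has no such guarantee. Take $n$ leaves with unit demand at the same location, $n$ equally likely scenarios that each disconnect one leaf for the same duration, one MPS of capacity $n$, and $k=1$. The fractional siting $x_i=1/n$ permits a unit injection at every leaf. Thus, the relaxation overstates the savings by a factor of at least $n$.

### 3.3 The Effect of Re-Optimizing Repairs

In the original DSR model, the repair order is a second-stage decision. Two adapters together may then free a crew to go elsewhere first, although neither does so alone. The next theorem shows that Assumption 1(1) cannot be dropped.

**Theorem 6.** *Let the repair order be a second-stage decision. Consider radial networks with one crew, two MPSs, three damaged branches per scenario, no road damage, and no binding branch or voltage limits.*

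1. *For every even $n\ge4$, there is such an instance with $n$ candidate nodes, $k=2$, and $0<u^\star\le(2/n)\,u_{\rm DW}$.*
2. *Under the Exponential Time Hypothesis, no deterministic polynomial-time algorithm attains a positive constant fraction of $u^\star$ on all such instances.*

## 4 Conclusion

For stochastic siting with submodular fleet recourse and at most $\ell$ stops, one constant $\beta_\ell$ describes both the worst-case DW gap for large budgets and the best efficient approximation with a pricing oracle, unless NP = RP. In the DSR problem, the cases of Theorem 5 lose only a factor that is independent of the network size. Re-optimizing repairs can make the loss unbounded.

Three questions remain open. First, we have not determined the exact gap for a fixed budget. Second, Proposition 1 uses a coverage benefit, so the constant may be larger for benefits that arise from flows on radial networks. Third, our DSR guarantees do not cover binding voltage limits.

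## 5 Appendix: Proofs

Throughout, $\varphi(\theta)=1-e^{-\theta}$. If $f$ is monotone submodular, then so is $Q\mapsto f(B\cup\bigcup_{r\in Q}C_r)$ for any fixed sets $B$ and $C_r$. We also use the following form of a result of Lovász (1983).

**Lemma 1.** *Let $h$ be monotone submodular on a finite set, and let $Q,Q'$ be random subsets with $\mathbb P(r\in Q)\ge\mathbb P(r\in Q')$ for all $r$. If the possible values of $Q'$ form a chain, then $\mathbb E h(Q)\ge\mathbb E h(Q')$.*

*Proof.* Order the ground set so that every set in the chain is an initial segment. Let $c_r\ge0$ be the marginal value of $r$ given all its predecessors. Then $h(Q)\ge h(\emptyset)+\sum_{r\in Q}c_r$, with equality for initial segments. Taking expectations proves the claim. $\square$

**Proof of Theorem 1.** Call a non-empty set $b$ of services at a site $i$ a *bundle* if $y_b:=\mathbb P(A_i=b)>0$. Let $b_m$ denote the services of vehicle $m$ in $b$, which form an itinerary. Conditions 2 and 3 give

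$$\sum_{b\text{ at }i}y_b\le x_i,\qquad\sum_{b:\,b_m\ne\emptyset}y_b\le\ell.\tag{4}$$

Fix an integer $q\ge1$ and create $q$ *tickets* for every bundle. For a ticket $t$ of bundle $b$, let $\Pi_t$ be Poisson with mean $y_b/q$, independently across tickets, and put $\xi_t=\min\{1,\Pi_t\}$. The ticket is *active* if $\xi_t=1$. By (4), site $i$ has an active ticket with probability at most $1-e^{-x_i}$, independently across sites. Hence, we may couple $R(x)$ with $\xi$ so that it contains the sites of all active tickets.

For each $m$ with $b_m\ne\emptyset$, ticket $t$ carries a *request* $(t,m)$ for the set $C_{t,m}=b_m$. Let $K_m(\xi)$ count the active tickets with a request to $m$. By (4), $K_m(\xi)$ is stochastically dominated by a Poisson variable with mean $\ell$.

Let $\xi^{-t}$ be $\xi$ with coordinate $t$ set to zero. Take independent uniform marks $\zeta_{t,m}\in[0,1]$, and define, for any binary vector $\eta$ indexed by the tickets,

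$$Y(\xi,\eta)=\bigcup\Big\{C_{t,m}:\ \eta_t=1,\ \ \zeta_{t,m}\le\frac1{1+K_m(\xi^{-t})}\Big\}.$$

Thus, $\eta$ determines which requests are made, and $\xi$ determines the competition that they face.

*Step 1: constructing a plan.* Given $\xi$, let each vehicle with $K_m(\xi)\ge1$ independently carry out one of its active requests, chosen uniformly. This is contention resolution in the spirit of Feige and Vondrák (2010). The result is a plan that uses only sites in $R(x)$.

For one vehicle at a time, replace this rule by keeping each active request independently with probability $1/K_m(\xi)$. Let $B$ be the services kept for the other vehicles, and $Q$ the requests kept for this one. Then

$$f\Big(B\cup\bigcup_{r\in Q}C_r\Big)\le f(B)+\sum_{r\in Q}f(C_r\mid B),$$

with equality if $|Q|=1$. The right-hand side has the same expectation under both rules, so the replacement cannot increase the expected benefit. Since $K_m(\xi)=1+K_m(\xi^{-t})$ for every active request $(t,m)$, we obtain

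$$\mathbb E\,u_s(R(x))\ge\mathbb E f(Y(\xi,\xi)).\tag{5}$$

*Step 2: decoupling.* Let $\xi'$ be an independent copy of $\xi$. We claim that

$$\mathbb E f(Y(\xi,\xi))\ge\mathbb E f(Y(\xi,\xi')).\tag{6}$$

We replace the coordinates of the second argument one at a time. Comparisons of this type are used for negatively dependent variables by Christofides and Vaggelatou (2004) and Qiu and Singla (2022).

When replacing coordinate $t$, condition on all marks and on all other coordinates of $\xi$ and $\xi'$. The other tickets contribute a set $B(\xi_t)$, where $B(1)\subseteq B(0)$. If $\eta_t=1$, ticket $t$ contributes a set $C$ that does not depend on $\xi_t$. Put $p=\mathbb P(\xi_t=1)$. The conditional expected benefit with $\eta_t=\xi_t$ minus that with $\eta_t=\xi'_t$ equals

$$p(1-p)\big[f(C\mid B(1))-f(C\mid B(0))\big]\ge0.$$

This proves (6).

*Step 3: aligning the competition.* Let $\Theta=1/(1+K)$, where $K$ is Poisson with mean $\ell$ and independent of everything else. Condition on $\xi'$ and the marks. A request $(t,m)$ with $\xi'_t=1$ is kept in $Y(\xi,\xi')$ with probability at least $\mathbb P(\Theta\ge\zeta_{t,m})$. As $\Theta$ varies, the sets

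$$\{(t,m):\xi'_t=1,\ \zeta_{t,m}\le\Theta\}$$

form a chain. By Lemma 1, keeping these requests instead does not increase the expected benefit.

Now condition on $\Theta$ and $\xi'$. The requests of tickets with $\xi'_t=1$ are kept independently with probability $\Theta$. For one such ticket at a time, keep all its requests with probability $\Theta$, and none otherwise. By Lemma 1, the expected benefit again does not increase.

Given $\Theta=\theta$, the bundles are now present independently, and bundle $b$ is present with probability

$$1-\big(1-\theta(1-e^{-y_b/q})\big)^q\longrightarrow1-e^{-\theta y_b}\qquad(q\to\infty).$$

Let $Z_\theta$ be the union of bundles selected independently with these limiting probabilities, and put $\Phi(\theta)=\mathbb E f(Z_\theta)$. Combining this step with (5), (6), and bounded convergence gives

$$\mathbb E\,u_s(R(x))\ge\mathbb E\,\Phi(\Theta).\tag{7}$$

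*Step 4: bounding $\Phi$.* We follow the Poisson clock argument of Calinescu et al. (2007). Let $Z_\theta^{-b}$ be the union of the selected bundles other than $b$, and take $A$ independent of $Z_\theta$. Then

$$\begin{aligned}\Phi'(\theta)&=\sum_by_be^{-\theta y_b}\,\mathbb E f(b\mid Z_\theta^{-b})=\sum_by_b\,\mathbb E f(b\mid Z_\theta)\\&=\mathbb E\sum_{i\in N}f(A_i\mid Z_\theta)\ge\mathbb E f(A\mid Z_\theta)\ge\mathbb E f(A)-\Phi(\theta).\end{aligned}$$

Since $\Phi(0)=0$, it follows that $\Phi(\theta)\ge\varphi(\theta)\,\mathbb E f(A)$. Substitution in (7) proves the first claim. For the second, let $A$ be an optimal plan for the random set $X$ in Definition 2. $\square$

**Proof of Theorem 2.** In scenario $s$, draw a siting according to $\lambda_s$ and delete the sites whose NACs were dropped. Its savings are unchanged, and its marginals are at most $\hat x$. Hence, $\mathbb E\,u(R(\hat x))\ge\gamma\bar u$.

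Let $a(n)$ be the expected savings after $n$ independent draws. This function is non-decreasing. We claim that $a(k)\ge(k/n)a(n)$ for $n\ge k$.

Condition on $n$ draws with site set $X$, and let $A$ be an optimal plan for $X$ in scenario $s$. Order the sites, and put $c_i=f(A_i\mid\bigcup_{j<i}A_j)\ge0$. Subsets of plans are plans, so submodularity gives $u_s(X')\ge\sum_{i\in X'}c_i$ for all $X'\subseteq X$, with equality at $X'=X$. A uniformly chosen set of $k$ of the draws contains each site of $X$ with probability at least $k/n$. Taking expectations and summing over the scenarios proves the claim.

If the number of draws $\nu$ is Poisson with mean $k$, then the set drawn is distributed as $R(\hat x)$. Therefore,

$$\gamma\bar u\le\mathbb E\,a(\nu)\le a(k)\,\mathbb E\max\{1,\nu/k\}=a(k)(1+\delta_k),$$

where we use $\mathbb E(\nu-k)^+=k\,\mathbb P(\nu=k)$. The bound on $\delta_k$ follows from Stirling's inequality. $\square$

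**Proof of Proposition 1.** Let $J=[d]\times[\ell]$ and $\Omega=J\times[d]$. Class $\Omega_c$ consists of the sites $(j,a)$ with $j\in\{c\}\times[\ell]$.

There is one vehicle for each vector $m\in[d]^J$. For each $j\in J$, it has a service $(m,j)$ at site $(j,m_j)$. Its itineraries are the subsets of the sets $\{(m,(c,\iota)):\iota\in[\ell]\}$ for $c\in[d]$.

Write $m[j\leftarrow a]$ for $m$ with coordinate $j$ replaced by $a$. Draw $m,m'\in[d]^J$ and $\iota\in[\ell]$ independently and uniformly, and define

$$f(A)=\mathbb P\big((m[j\leftarrow m'_j],j)\in A\text{ for some }j\in[d]\times\{\iota\}\big).$$

This is a coverage function, so it is monotone submodular with values in $[0,1]$. If all vehicles use their full itinerary of class $c$, the benefit is 1. Thus, $g(\Omega_c)=1$.

Fix $O\subseteq\Omega$ and a plan $A$ that uses only sites in $O$. Define

$$o_j=\frac{|\{a:(j,a)\in O\}|}d,\qquad r_j(m)=\frac{|\{a:(m[j\leftarrow a],j)\in A\}|}d\le o_j,$$

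and put $\sigma=\ell^{-1}\sum_{j\in J}o_j^2$ and $Z(m)=\ell^{-1}\sum_{j\in J}r_j(m)$. For numbers $r_c\in[0,1]$, telescoping gives $\prod_ce^{-r_c}-\prod_c(1-r_c)\le\frac12\sum_cr_c^2$. Together with concavity of $\varphi$, this yields

$$f(A)=\mathbb E_{m,\iota}\Big[1-\prod_{c\in[d]}\big(1-r_{(c,\iota)}(m)\big)\Big]\le\mathbb E_m\,\varphi(Z(m))+\frac\sigma2.\tag{8}$$

Let $\kappa=\kappa(m)$ count the indices $j$ with $(j,m_j)\in O$. For integers $n\ge0$, put $\theta_n=1/(1+n)$ and $w_n=e^{-\theta_n}$, and set $w_{-1}=0$. The tangent of $\varphi$ at $\theta_\kappa$ gives

$$\varphi(Z)\le\varphi(\theta_\kappa)-\theta_\kappa w_\kappa+w_\kappa Z.\tag{9}$$

To bound the last term, let $\kappa_j$ be the count $\kappa$ with index $j$ omitted. It differs from $\kappa$ with probability $o_j$. Moreover, neither $\kappa_j$ nor $r_j$ depends on $m_j$, and $r_j$ is the average of $\mathbf 1\{(m,j)\in A\}$ over $m_j$. Hence,

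$$\mathbb E_m[w_\kappa r_j]\le\mathbb E_m[w_{\kappa_j}r_j]+o_j^2=\mathbb E_m\big[w_{\kappa-1}\mathbf 1\{(m,j)\in A\}\big]+o_j^2,$$

where we use that $\kappa_j=\kappa-1$ whenever $(m,j)\in A$.

Let $Q(m)$ count the unordered pairs of distinct indices $j,j'$ such that $(j,m_j)$ and $(j',m_{j'})$ are both in $O$ and in the same class. An itinerary lies within one class, so vehicle $m$ has at most $1+Q(m)$ services in $A$. Summing over $j$ therefore gives

$$\mathbb E_m[w_\kappa Z]\le\ell^{-1}\mathbb E_m[w_{\kappa-1}+Q]+\sigma.\tag{10}$$

The bound obtained from (8)–(10) does not depend on $A$, so it bounds $g(O)$.

Now take $O=\Omega(1/d)$. Then $\kappa$ is binomial with parameters $\ell d$ and $1/d$. Moreover, $\mathbb E\,o_j^2\le2/d^2$, so $\mathbb E\,\sigma\le2/d$, and $\mathbb E\,Q=\binom\ell2/d$. It follows that

$$\mathbb E\,g(\Omega(1/d))\le\mathbb E\big[\varphi(\theta_\kappa)-\theta_\kappa w_\kappa+\ell^{-1}w_{\kappa-1}\big]+\frac{3+\ell}d.$$

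As $d\to\infty$, $\kappa$ converges in distribution to a Poisson variable $K$ with mean $\ell$, and the integrand is bounded. Since $\ell^{-1}\mathbb P(K=n+1)=\theta_n\mathbb P(K=n)$, the last two terms in the expectation cancel in the limit. What remains is $\mathbb E\,\varphi(\theta_K)=\beta_\ell$, so any sufficiently large $d$ works. $\square$

**Proof of Theorem 3.** Apply Proposition 1 with $\varepsilon/2$. For $dk\ge|\Omega|$, let $N=[dk]$. The scenarios are all injections $s:\Omega\to N$, with equal probabilities, and $u_s(X)=g(s^{-1}(X))$.

For each $s$, extend $s(\Omega_1),\dots,s(\Omega_d)$ to a partition of $N$ into $d$ sets of size $k$. Each set has savings 1 in scenario $s$. Giving each weight $1/d$ satisfies the equality NACs with $\hat x_i=1/d$ for all $i$. Hence, $u_{\rm DW}=1$ in every variant.

By monotonicity, some optimal siting $X$ has size $k$. The distribution of $s^{-1}(X)$ is the same for all sets of this size, and it converges to that of $\Omega(1/d)$ as $k\to\infty$. Thus, $u^\star\le\beta_\ell+\varepsilon$ for all sufficiently large $k$. $\square$

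**Proof of Theorem 4.** *Part 1.* If $\delta_k>\varepsilon$, then $k<1/(2\pi\varepsilon^2)$, and we enumerate $\mathcal X$. Each value $u_s(X)$ is obtained by pricing the sites in $X$ at zero and all other sites prohibitively high.

Otherwise, we solve (3) with equality NACs. The pricing oracle permits linear optimization over each polytope $\operatorname{conv}\{(x,u_s(x)),(x,0):x\in\mathcal Z\}$. For rational polyhedra with a known bound on their encoding complexity, optimization and separation are polynomial-time equivalent (Grötschel et al., 1988). We can therefore separate over these polytopes and compute an optimal $\hat x$ in oracle-polynomial time. Theorem 2 gives the factor $\beta_\ell/(1+\varepsilon)\ge\beta_\ell-\varepsilon$.

*Part 2.* A Label Cover instance is a biregular bipartite graph with sides $Y$ and $Z$, together with a map $\pi_{yz}:\Sigma_Y\to\Sigma_Z$ for each edge. A labeling satisfies edge $yz$ if $\pi_{yz}$ maps the label of $y$ to that of $z$. For every $\delta>0$, there are finite alphabets $\Sigma_Y,\Sigma_Z$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\delta$ can (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

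Our reduction uses random partitions of the labels, as in Feige (1998). It also pads questions with random coordinates, an idea related to Feige and Kilian (2000) and Moshkovitz (2014).

*Parameters.* Apply Proposition 1 with $\varepsilon/4$. Put $D=|\Omega|$ and $G(\rho)=\mathbb E\,g(\Omega(\rho))$. The monotone coupling of the sets $\Omega(\rho)$ shows that $G$ is non-decreasing and $D$-Lipschitz. Choose integers $H$ and $r$, and then $\delta>0$, such that each of $D/H$, $D/\sqrt r$, and $D^2H^2\delta$ is at most $\varepsilon/4$.

*Construction.* The sites are the pairs $(w,a)\in Y^r\times\Sigma_Y^r$, and the budget is $k=|Y|^r$.

A *probe* at $z\in Z$ is a random pair $(\tau,w)$. Here $\tau\in[r]$ is uniform, $w_\tau$ is a uniform neighbor of $z$, and the other coordinates of $w$ are independent and uniform in $Y$. The probe *projects* $a\in\Sigma_Y^r$ to $\pi_{w_\tau z}(a_\tau)$.

A scenario consists of a uniform $z\in Z$, an independent uniform function $h:\Sigma_Z\to[d]$, and an independent probe $(\tau^\omega,w^\omega)$ at $z$ for every $\omega\in\Omega$. Site $(w^\omega,a)$ *represents* $\omega\in\Omega_c$ if $h$ maps the projection of $a$ under this probe to $c$. Let $O_s(X)$ be the set of all $\omega$ with a representative in $X$, and put $u_s(X)=g(O_s(X))$.

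This is fleet recourse with at most $\ell$ stops. Indeed, replace each service at $\omega$ by one copy at each representative of $\omega$. An itinerary takes at most one copy of each service in an original itinerary, and the benefit is evaluated on the underlying original services. Each scenario has a bounded number of services, and the number of scenarios is polynomial.

*Completeness.* Suppose that a labeling satisfies all edges. For each $w$, equip the site $(w,a)$ in which $a$ lists the labels of $w$. In every scenario, all probes project these lists to the label of $z$. Hence, $O_s(X)$ contains a full class, and $u(X)=1$.

*Soundness.* Suppose that no labeling satisfies more than a fraction $\delta$ of the edges, and let $|X|\le k$. The lists $L_w=\{a:(w,a)\in X\}$ have average size at most 1, and each $w^\omega$ is uniform by biregularity. Empty all lists of size greater than $H$. By Markov's inequality and a union bound, this reduces $u(X)$ by at most $D/H$. From now on, $X$ and $L_w$ refer to the reduced siting.

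Let $B_\omega$ be the projection of $L_{w^\omega}$ under the probe of $\omega$. We claim that

$$\mathbb P(B_\omega\cap B_{\omega'}\ne\emptyset)\le H^2\delta\qquad\text{for }\omega\ne\omega'.\tag{11}$$

To see this, label all vertices independently, using arbitrary labels when a list is empty.

- For $y\in Y$, draw $\tau$ uniformly, $w$ uniformly subject to $w_\tau=y$, and $a$ uniformly from $L_w$. Use the label $a_\tau$.
- For $z\in Z$, draw a probe $(\tau,w)$ at $z$. Use the projection of a uniform element of $L_w$.

On a uniform edge $yz$, these choices are distributed as two independent probes at a uniform $z$. If their projected lists intersect, the edge is satisfied with probability at least $1/H^2$. This proves (11).

Put $\psi(w)=\min\{1,|L_w|/d\}$. Condition on $z$ and the probes, and suppose that the sets $B_\omega$ are pairwise disjoint. The events $\omega\in O_s(X)$ then depend on disjoint sets of arguments of $h$. Thus, they are independent, with probabilities at most $\psi(w^\omega)$.

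Given the probes, let $O'$ contain each $\omega$ independently with probability $\psi(w^\omega)$. By (11) and monotonicity of $g$,

$$u(X)\le D^2H^2\delta+\mathbb E\,g(O').$$

Given only $z$, the probes are independent and identically distributed. Hence, $\mathbb E\,g(O')=\mathbb E\,G(\rho_z)$, where $\rho_z$ is the mean of $\psi(w)$ over a probe at $z$.

It remains to show that $\rho_z$ is nearly constant. For uniform $w$, put $\bar\rho=\mathbb E\,\psi(w)\le1/d$ and $\psi_\tau(y)=\mathbb E[\psi(w)\mid w_\tau=y]-\bar\rho$. The variables $\psi_\tau(w_\tau)$ are projections of $\psi(w)-\bar\rho$ onto mutually orthogonal subspaces, so $\sum_\tau\mathbb E\,\psi_\tau(w_\tau)^2\le1$. Moreover, $\rho_z-\bar\rho$ is the average of $\psi_\tau(y)$ over $\tau\in[r]$ and the neighbors $y$ of $z$. Jensen's inequality and biregularity give $\mathbb E(\rho_z-\bar\rho)^2\le1/r$. Consequently,

$$\mathbb E\,G(\rho_z)\le G(1/d)+D/\sqrt r.$$

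The savings of the original siting are therefore at most

$$G(1/d)+\frac DH+D^2H^2\delta+\frac D{\sqrt r}\le\beta_\ell+\varepsilon.\qquad\square$$

**Proof of Theorem 5.** The services are the triples $(m,i,t)$, meaning that MPS $m$ is connected at the disconnected candidate node $i$ in period $t$. An itinerary is a set of such services that is compatible with one feasible movement of $m$. This family is closed under taking subsets, also under the restriction of case 1.

For any set $A$ of services, let $F_t(A)$ be the maximum load served in period $t$ when each $(m,i,t)\in A$ adds a source of capacity $P_m$ at $i$. Submodularity of such flow values goes back to Megiddo (1974). To verify it, use the max-flow min-cut theorem to write

$$F_t(A)=\min_W\Big\{c_t(W)+\sum_{(m,i,t)\in A}P_m\mathbf 1\{i\notin W\}\Big\}.$$

Here $W$ is the set of nodes on the source side, and $c_t$ is the submodular cut function of the network without MPSs. Let $W$ and $W'$ be minimizers for $A$ and $A'$. Use $W\cup W'$ for $A\cup A'$ and $W\cap W'$ for $A\cap A'$. Neither the sum of the cut terms nor the total contribution of any service increases. Thus, $F_t$ is submodular, and it is clearly monotone. The benefit $f(A)=\sum_t(F_t(A)-F_t(\emptyset))$ gives fleet recourse.

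*Case 1* follows directly from Theorem 1.

*Case 2.* Define $f$ without branch capacities. Then $F_t(A)$ depends only on the total source capacity in each connected component. The damage creates at most $\ell$ islands that are disconnected from the substation, and each island remains connected throughout the horizon.

Let $A$ be an optimal plan for a siting $X$. For each MPS $m$ and each island in which it connects, let $i$ be the node and $t_0$ the period of its first connection there. Put all services $(m,i,t)$ with $t\ge t_0$ into a set $A'$.

Each $A'_{i,m}$ is an itinerary, because the MPS can follow its original movement until $t_0$ and then stay. Moreover, $A'$ uses only sites in $X$, and at most $\ell$ sites per MPS. In each period, an MPS has at most one service in $A$. If it has one, then it also has a service in the same island in $A'$. Hence, $f(A')\ge f(A)=u_s(X)$. For random $X$, applying Theorem 1 to $A'$ proves the claim.

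*Case 3.* For a maximal run $I$ of periods with the same operational branches, let $u_I(X)$ be the maximum savings in one such period when each MPS is placed freely at no more than one disconnected node in $X$. This is fleet recourse with one stop, so $u_I$ is $\beta_1$-roundable. Furthermore,

$$\Big(1-\frac\Delta\Lambda\Big)\sum_I|I|\,u_I(X)\le u_s(X)\le\sum_I|I|\,u_I(X).$$

The upper bound holds period by period. For the lower bound, each MPS uses the first $\Delta$ periods of each run to reach its position in an optimal placement for that run. Applying the lower bound to $R(x)$ and the upper bound to $X$ completes the proof. $\square$

**Proof of Theorem 6.** Take a graph on $[n]$ with non-empty edge set $\mathcal E$, and a large integer $L$.

The substation is adjacent to an east hub and a west hub. The east hub has $n$ leaves with demand 2, which are the candidate nodes. The west hub has one leaf with demand $L$. Network capacities are ample and impedances are zero.

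The crew starts at the substation, which lies on the road between the hubs. The travel time is $L$ to the east hub and $L^2$ to the west hub. Leaves are located at their hubs. Each repair takes one period, and the horizon has $3L^2$ periods. Two MPSs of capacity 2 start at the east hub.

For each edge $\{a,b\}\in\mathcal E$, there is a scenario $s$ of probability $1/|\mathcal E|$ in which the branches to $a$, $b$, and the west leaf are damaged. Below, all constants in $O(\cdot)$ are absolute. There are three possibilities for the crew.

- It repairs an east branch before the west branch. The loss at the west leaf is then at least $L^3+2L^2-O(L)$. Repairing both east branches first gives a total loss of $L^3+2L^2+O(L)$ for every siting.
- It repairs the west branch first. The smallest possible loss is then $L^3+4jL^2+O(L)$, where $j$ counts the leaves in $\{a,b\}$ without an adapter.
- It never repairs the west branch. The loss is then at least $3L^3-O(L)$.

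Taking the minimum gives

$$u_s(X)=2L^2\,\mathbf 1\{a,b\in X\}+O(L).\tag{12}$$

*Part 1.* Take the complete graph and $k=2$. By (12), $u^\star=4L^2/(n(n-1))+O(L)$. In scenario $\{a,b\}$, choose a perfect matching that contains this edge, and give each of its edges weight $2/n$ as a column. This satisfies the equality NACs with $\hat x_i=2/n$, so $u_{\rm DW}\ge4L^2/n-O(L)$. Since $1/(n-1)<2/n$, the claim holds for sufficiently large $L$.

*Part 2.* For an arbitrary graph and $k\ge2$, take $L=n^4$. The instance has polynomial size. By (12), $|\mathcal E|\,u(X)/(2L^2)$ equals the number of edges induced by $X$, up to an error $O(n^{-2})$. The maximum of this number is at least 1. Hence, a constant-factor approximation of $u^\star$ would give one for the densest $k$-subgraph problem. Under the Exponential Time Hypothesis, that problem has no polynomial-time approximation within a factor $n^{1/(\log\log n)^c}$, for an absolute constant $c>0$ (Manurangsi, 2017). $\square$
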